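# Common Dense Subgraphs and the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ graphs on the same $n$ vertices, the densest common subgraph problem asks for a vertex set whose smallest average degree over the $m$ graphs is as large as possible. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm with approximation ratio $O(n^{4/23+\varepsilon}\log 2m)$, where $4/23<0.174$. The best previous ratio for polynomially many graphs was $O(\sqrt{n\log m})$. The new ratio also holds for Min-Rep and Minimum Rainbow Subgraph, where the previous exponent was $1/3$.

If any two vertices have only $n^{o(1)}$ common neighbours in the union of the subgraphs induced by some optimal solution, the exponent drops to $3-2\sqrt2\approx0.1716$. This includes every Min-Rep instance whose constraint graph has no 4-cycle. Under the planted dense subgraph hypothesis, $3-2\sqrt2$ is optimal for the densest common subgraph problem on this class, even with two graphs. On unrestricted instances a gap of less than $0.0024$ in the exponent remains.

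**Keywords:** common dense subgraph, approximation algorithms, Min-Rep, log-density, planted subgraphs

## 1. Introduction

Jethava et al. (2013, Definition 8) asked for an algorithm which takes several graphs on one vertex set and, without any tuning, returns a set that is dense in all of them. Their method applies multiple kernel learning to a common orthogonal labelling. It certifies the density of its output but does not compare that output with the best possible set. Jethava and Beerenwinkel (2015) later fixed an objective for the problem.

**Definition 1** *Let $\mathbb G=\{G^{(1)},\dots,G^{(m)}\}$ be simple graphs on a set $V$ of $n$ vertices, and let $e_l(S)$ count the edges of $G^{(l)}$ inside $S$. The densest common subgraph problem (DCS) is to maximize $\min_l e_l(S)/|S|$ over nonempty $S\subseteq V$.*

For one graph this is solvable in polynomial time. We ask how well it can be approximated for many graphs.

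### 1.1 Earlier Work on Common Dense Subgraphs

Charikar et al. (2018) obtained the ratios $O(\sqrt{n\log m})$ and $O(n^{2/3})$ for DCS. They also showed that DCS is at least as hard as Min-Rep, the minimization form of Label Cover (Kortsarz, 2001).

In Min-Rep each side of a bipartite graph is divided into groups. Two groups are adjacent in the *constraint graph* if some edge joins them. One seeks a smallest vertex set that spans an edge between every two adjacent groups. More generally, Minimum Rainbow Subgraph asks for a smallest set that spans an edge of every colour in an edge-coloured graph. The best published ratios for these two problems are $n^{1/3}$ up to logarithms (Charikar et al., 2011; Tirodkar and Vishwanathan, 2017).

Without colours much more is known. Using the log-density method of Bhaskara et al. (2010), Chlamtáč et al. (2012) approximate the smallest set spanning a prescribed number of edges within $n^{3-2\sqrt2+\varepsilon}$. Planted random graphs suggest that this is optimal. Chlamtáč et al. (2017) reach the same exponent for the maximization form of Label Cover on semi-random instances.

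The worst-case log-density argument does not transfer to several graphs. It stops as soon as it meets a dense piece, and that piece may draw all its edges from a few of the graphs.

### 1.2 Contributions

A *$t$-witness on $S$* is a choice of $t$ edges of each $G^{(l)}$ inside $S$. The *codegree* of a graph is the largest number of common neighbours of two distinct vertices. The codegree of a witness is that of the union of its edges.

**Theorem 2** *For every $\varepsilon>0$ there are $\eta>0$ and a randomized polynomial time algorithm with the following property. Given $\mathbb G$ and $1\le t\le\min_l e_l(V)$, it returns a set $U$ with $e_l(U)\ge t/2$ for all $l$. For any fixed $t$-witness on a set $S$, with high probability:*

*(a) $|U|=O(n^{4/23+\varepsilon}\log 2m)\,|S|$;*

*(b) $|U|=O(n^{3-2\sqrt2+\varepsilon}\log 2m)\,|S|$ if the witness has codegree at most $n^\eta$.*

**Corollary 3** *DCS, Minimum Rainbow Subgraph and Min-Rep can be approximated within $O(n^{4/23+\varepsilon}\log 2m)$ in randomized polynomial time. Here $m$ is the number of graphs, colours or constraints. The exponent improves to $3-2\sqrt2+\varepsilon$ if the union graph induced on some optimal set has codegree at most $n^\eta$. For Min-Rep it also improves if the constraint graph has codegree at most $n^\eta$.*

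**Proof** For DCS, try every $t$ and keep the best output. For the other two problems, take $t=1$ and one graph per colour or constraint.

A 1-witness for Min-Rep has one edge per constraint. Hence two vertices of one group have no common neighbour in it, and the common neighbours of any other pair lie in distinct groups. Its codegree is therefore at most that of the constraint graph. ■

Theorem 13 gives the conditional lower bound $3-2\sqrt2$ for DCS. We do not reach this exponent on all instances. The degree of the polynomial running time comes from a compactness argument and is not bounded explicitly, so the results concern approximability and do not provide a practical method.

Charikar et al. (2018, Theorem 9) state that their planted dense subgraph conjecture makes DCS hard to approximate within $n^{1/4-\varepsilon}$. By Corollary 3, for polynomially many graphs that statement and that conjecture cannot both hold. The heading of the appendix containing their proof names a different variant, DkCS-MA, which we do not treat. We make no claim against the conjecture.

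The algorithm builds candidate subgraphs by guessing a vertex and by following edges, like the hair and backbone steps of Bhaskara et al. (2010). The new part is the analysis. We put a price on shrinking the hidden solution and pass to a part of it where no further shrinking is worth that price. We then lower the price gradually and add up the obstructions met along the way.

#### 1.2.1 Structure of the Paper

Section 2 describes the algorithm and reduces Theorem 2 to a structural statement, which Section 3 proves. Section 4 gives the lower bound. Appendix A contains an elementary inequality needed for part (a).

#### 1.2.2 Notation

A *coloured graph* is a set $T$ of triples $(u,v,\chi)$, where $uv$ is an arbitrarily oriented edge and $\chi$ is a colour. A pair may carry several colours. We regard $T$ as bipartite, with first coordinates on side 1 and second coordinates on side 2. A subset of $T$ is *rainbow* if its colours are distinct and *simple* if its pairs are distinct. The set of vertices that $H\subseteq T$ touches is $V(H)$. The number of colours spanned by $Z\subseteq V$ is $\mathrm{col}(Z)$.

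For $F\subseteq T$ and $P\subseteq\{1,2,3\}$, let $\pi_PF$ be the projection to the coordinates in $P$, and put $N_P=|\pi_PF|$. We write $x\vee y=\max(x,y)$ and $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$. Logarithms are binary. We use the following form of the Chernoff bound: a sum of independent indicators with mean at most $s/6$ reaches $s$ with probability at most $2^{-s}$.

## 2. Finding Sets That Span Many Colours

### 2.1 Uniform Pieces and Sampling

Assume $|T|\le n^3$, and put $L=1+\lfloor3\log n\rfloor$ and $\Lambda=4L^6$. Call a nonempty $F\subseteq T$ *uniform* if, for all $P\subseteq Q$, every element of $\pi_PF$ extends to at most $\Lambda N_Q/N_P$ elements of $\pi_QF$. The following decomposition is standard (compare Alon et al., 2007).

**Lemma 4** *Every $F\subseteq T$ can be split in polynomial time into at most $L^7$ uniform parts.*

**Proof** Classify the triples by the dyadic sizes of their fibres under the six nontrivial projections, and let $F'$ be the largest class. Then $|F'|\ge|F|/L^6$. For each $P$, the fibres of $F$ that meet $F'$ have sizes in some interval $[w_P,2w_P)$. Hence
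$$|F'|/(2w_P)\le|\pi_PF'|\le|F|/w_P .$$
An element of $\pi_PF'$ has at most $2w_P/w_Q\le\Lambda|\pi_QF'|/|\pi_PF'|$ extensions in $\pi_QF'$, so $F'$ is uniform. Remove it and repeat. After $L^7$ rounds at most $n^3e^{-L}<1$ triples remain. ■

For uniform $F$ define
$$\rho(F)=\min\Big\{\frac{N_{13}}{N_1},\ \frac{N_{23}}{N_2},\ \sqrt{\frac{N_3N_{12}}{N_1N_2}}\Big\}.$$

**Lemma 5** *If $F$ is uniform, one can sample in polynomial time a set $Z$ with $\mathbb E[\mathrm{col}(Z)/|Z|]\ge\rho(F)/(16\Lambda)$.*

**Proof** Let $s=\lceil\sqrt{N_1N_2N_3/N_{12}}\,\rceil$. Draw $u_1,\dots,u_s\in\pi_1F$ and $v_1,\dots,v_s\in\pi_2F$ uniformly and independently, and let $Z$ consist of these vertices.

Let $\xi_\chi$ count the pairs $(p,q)$ with $(u_p,v_q,\chi)\in F$. Uniformity gives $\mathbb E\xi_\chi^2\le B\,\mathbb E\xi_\chi$, where
$$B=1+\Lambda|F|\Big(\frac{s}{N_{13}N_2}+\frac{s}{N_{23}N_1}+\frac{s^2}{N_1N_2N_3}\Big).$$
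Thus $\Pr(\xi_\chi>0)\ge\mathbb E\xi_\chi/B$. Since $\sum_\chi\mathbb E\xi_\chi=s^2|F|/(N_1N_2)$ and $|F|\ge N_{12}$,
$$\mathbb E\,\mathrm{col}(Z)\ge\frac1{4\Lambda}\min\Big\{\frac{s^2N_{12}}{N_1N_2},\frac{sN_{13}}{N_1},\frac{sN_{23}}{N_2},N_3\Big\}\ge\frac{s\rho(F)}{8\Lambda}.$$
Finally, $|Z|\le2s$. ■

### 2.2 The Candidate Family

Let $F[F']_j$ be the set of triples of $F$ whose end on side $j$ lies in $\pi_jF'$. Define families of nonempty subsets of $T$ as follows.

- $\mathcal F_0$ contains $T$ and, for each side and each vertex, the set of triples having that vertex on that side.
- $\mathcal F_{r+1}$ contains $\mathcal F_r$, the parts given by Lemma 4 for each of its members, and $F[F']_j$ for all $F,F'\in\mathcal F_r$ and $j\in\{1,2\}$.

For fixed $r$, the family $\mathcal F_r$ is computable in polynomial time.

**Theorem 6** *Let (a) $\beta>4/23$, or (b) $\beta>3-2\sqrt2$. There is an integer $R$ such that the following holds whenever $n\ge R$ and $|T|\le n^3$.*

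*Suppose $T$ contains a nonempty simple rainbow $H$ with $|H|\ge n^\beta|V(H)|$. In case (b) suppose also that $H$ has codegree at most $n^{1/R}$. Then some uniform $F\in\mathcal F_R$ has $\rho(F)\ge n^{1/R}$.*

The proof is in Section 3. We first deduce Theorem 2.

**Lemma 7** *Let $\gamma>4/23$. A randomized polynomial time algorithm takes a coloured graph and returns a set $Z$ such that, for any fixed nonempty rainbow subgraph $H$, with high probability*
$$\frac{\mathrm{col}(Z)}{|Z|}\ge n^{-\gamma}\frac{|H|}{|V(H)|}.$$
*The same holds for $\gamma>3-2\sqrt2$ if $H$ has codegree at most $n^\eta$, where $\eta=\eta(\gamma)>0$.*

**Proof** Choose $\beta<\gamma$ above the relevant threshold. Take $R$ from Theorem 6 and put $\eta=1/R$. Bounded $n$ is handled by exhaustive search.

Let $D=|H|/|V(H)|$. If $D\le n^\gamma/2$, a single edge suffices. Otherwise guess a power of two $q\le1$ with $n^\gamma/2<qD\le n^\gamma$, and keep each colour independently with probability $q$. Call a nonempty set $Z$ *rich* if it spans at least $6|Z|\log n$ kept colours.

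A set spanning fewer than $|Z|/q$ original colours is rich with probability at most $n^{-6|Z|}$. By a union bound, with high probability every rich set meets the required bound. Also, with high probability at least $n^\gamma|V(H)|/4$ edges of $H$ are kept.

If some pair of vertices is rich, we are done. Otherwise each pair carries fewer than $12\log n$ kept colours. The kept graph then has at most $n^3$ triples, and it contains a simple part of $H$ with at least $n^\beta|V(H)|$ edges. So Theorem 6 applies.

Draw $n^4$ samples by Lemma 5 from every uniform member of $\mathcal F_R$. For some member, the sampled ratio has mean at least $n^{1/R}/(16\Lambda)\ge12\log n$, and it never exceeds $n^3$. With high probability one of these samples is rich. Return the best set found. ■

### 2.3 From Colours to Multiple Graphs

**Proof** (of Theorem 2) We use the usual greedy covering argument. Let $\gamma$ exceed the relevant threshold by $\varepsilon/2$. Start with $U=\emptyset$, and let $A$ be the set of indices $l$ with $e_l(U)<t/2$.

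While $A\ne\emptyset$, consider the edges of $G^{(l)}$, $l\in A$, that $U$ does not span. Give each of them a colour $(l,x)$ with $x\in\{1,\dots,t\}$ chosen uniformly and independently.

For each $l\in A$, at least $t/2$ witness edges get a colour. They receive at least $(1-e^{-1/2})t$ distinct colours in expectation, and never more than $t$. So with probability at least $1/6$ the witness contains a rainbow subgraph with at least $|A|t/4$ edges. Repeat the colouring and Lemma 7 $O(\log n)$ times and keep the best outcome. With probability at least $1-n^{-2}$ this gives a set $Z$ with
$$\mathrm{col}(Z)\ge\frac{|Z|\,|A|\,t}{4n^\gamma|S|}.$$
Add $Z$ to $U$. Each round adds a new vertex, so there are at most $n$ rounds.

Let $\Pi=\sum_{l\in A}(t-e_l(U))\le|A|t$. Suppose $Z$ spans $c_l\le t$ colours belonging to $l$. Then the term for $l$ either falls by at least $c_l$, or disappears from a value above $t/2$. Hence $\Pi$ falls by at least
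$$\frac{\mathrm{col}(Z)}2\ge\frac{|Z|\,\Pi}{8n^\gamma|S|}.$$
The relative decreases of the integer $\Pi$ sum to at most $1+\ln(mt)$. Therefore $|U|\le8n^\gamma(1+\ln(mt))|S|$, and the theorem follows because $t\le n^2$. ■

## 3. Some Candidate Can Be Sampled

Suppose Theorem 6 fails for some $\beta$. Then every $R$ has a counterexample $(T_R,H_R)$ on $n_R\ge R$ vertices. We will show that $1/\beta\ge23/4$ in case (a) and $1/\beta\ge3+2\sqrt2$ in case (b). Both are contradictions.

### 3.1 Preliminaries

To remove logarithmic factors we use coarse dimension, in the spirit of Hrushovski and Wagner (2008). Fix a nonprincipal ultrafilter on the indices $R$, and put $d_R=n_R^\beta$. The *dimension* of a sequence of positive numbers $x_R$ is the ultralimit of $\log x_R/\log d_R$. For a sequence of sets we use their cardinalities. Powers of $\log n_R$ have dimension $0$, and the vertex set has dimension $1/\beta$.

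From now on all objects are sequences, and we omit the index $R$. A *container* is a sequence of members of $\mathcal F_r$ for one fixed $r$. By assumption, $\rho(F)$ has dimension at most $0$ for every uniform container $F$.

A nonempty $K\subseteq H$ is *regular* if, on each side, the minimum and maximum degrees of its vertices have the same dimension. A *state* is a pair $W=(K,F)$, where $K\subseteq H$ is regular and $F\supseteq K$ is a uniform container. We write $W'\le W$ when $K'\subseteq K$.

Any nonempty $K\subseteq H$ inside a container $F$ can be *trimmed* to a state without changing the dimension of $K$, as follows.

1. Split $F$ by Lemma 4 and keep the part containing most of $K$.
2. Keep the largest uniform part of what remains of $K$.
3. Repeatedly delete vertices whose degree is below a quarter of the average that their side had after step 2. This loses at most half the edges.

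For a state, let $h_1,h_2,h$ be the dimensions of $\pi_1K,\pi_2K,K$. Let $f_1,f_2,f$ be those of $\pi_1F,\pi_2F,\pi_{12}F$. For $j\in\{1,2\}$ define
$$\delta_j=h-h_{3-j},\qquad g_j=f_j-h_j,\qquad a_j=f-f_{3-j}-\delta_j,$$
$$i=h_1+h_2-h,\qquad J=g_1-a_1=g_2-a_2 .$$

Thus $\delta_j$ is the dimension of a $K$-neighbourhood lying in side $j$, and it cannot increase when we pass to a smaller state. The number $g_j$ measures how much larger side $j$ is in $F$ than in $K$, and $a_j$ does the same for neighbourhoods. All of $\delta_j,g_j,a_j,i$ are nonnegative. For $a_j$ this uses that $F$ is uniform and $K$ is simple.

A state is *nondegenerate* if $\delta_1,\delta_2>0$. Every statement below also holds with the two sides exchanged.

**Lemma 8** *Let $W$ be a state.*

*(i) If $W$ is nondegenerate, then $J\ge\delta_1+\delta_2$.*

*(ii) (Star.) There is $W'\le W$, with $K'$ a star centred on side 1, such that $h_2'=\delta_2$ and $g_2'\le a_2$.*

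*(iii) (Extension along side 1.) For every $W'\le W$ there is $W''\le W$ with $\pi_1K''\subseteq\pi_1K'$ and*
$$h_1''=h_1',\qquad g_1''\le g_1',\qquad\delta_2''=\delta_2,\qquad a_2''\le a_2 .$$

**Proof** (i) Since $K$ is rainbow and $F$ is uniform, $N_{13}/N_1$ and $N_{23}/N_2$ have dimensions at least $\delta_2$ and $\delta_1$. These are positive, so the third term of $\rho(F)$ has dimension at most $0$. As $N_3\ge|K|$, we get $h\le f_1+f_2-f=J+i$. Finally, $h-i=\delta_1+\delta_2$.

(ii) Restrict $K$ and $F$ to one vertex of $\pi_1K$ and trim. By uniformity, the neighbourhood of that vertex in $F$ has dimension at most $f-f_1$.

(iii) The edges of $K$ at $\pi_1K'$ form a set of dimension $h_1'+\delta_2$, which lies in the container $F[F']_1$. Trim this pair to $W''$. Then $h_1''\le h_1'$, $\delta_2''\le\delta_2$ and $h_1''+\delta_2''=h_1'+\delta_2$, so both inequalities are equalities. Clearly $f_1''\le f_1'$. Uniformity of $F$ gives $f''-f_1''\le f-f_1$. ■

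We also need a starting state. Trimming $(H,T)$ gives $\delta_1,\delta_2\ge1$. Keep each vertex on side $j$ independently with probability $d^{1-\delta_j}$. By Chernoff bounds, some outcome leaves every neighbourhood with dimension $1$. This gives a state $W^0$ with $\delta_1=\delta_2=1$. Since $f_j=\delta_j+i+a_j+J$, Lemma 8(i) yields
$$1/\beta\ \ge\ 3+i(W^0)+\max_ja_j(W^0).\tag{1}$$

### 3.2 Stable States

For a *price* $\mu>0$ put
$$\nu_j=g_j-\mu h_j,\qquad D_j=\mu\delta_j-a_j,\qquad\sigma=\mu i-J,\qquad\nu=f-h-\mu h .$$
We add a superscript $\mu$ when the price is not clear from context. The definitions give
$$\nu=\nu_1-D_2=\nu_2-D_1,\qquad\nu_j=-D_j-\sigma .\tag{2}$$
Note that $D_j>0$ implies $\delta_j>0$.

Call $W$ *$(\mu,\zeta)$-stable* if $\nu_j(W')\ge\nu_j(W)-\zeta$ for all $W'\le W$ and both $j$. This notion, and the chain built from it below, are modelled on the slope filtration of Harder and Narasimhan (1975). The next lemma is the central step. It makes both sides stable at once, at almost no cost to $D_1$ or $D_2$.

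**Lemma 9** *For all $W$, $\mu$ and $\zeta>0$ there is a $(\mu,\zeta)$-stable $W'\le W$ with $D_j(W')\ge D_j(W)-\zeta$ for $j=1,2$.*

**Proof** Fix a small $\xi\in(0,1)$. On the states $W'\le W$ consider the bounded function
$$\Theta(W')=\max_j\big(D_j(W)-D_j(W')\big)+\xi\,\nu(W').$$
Choose $W'$ within $\xi^2$ of the infimum. Since $\nu$ is bounded, comparison with $W$ gives $D_j(W')\ge D_j(W)-O(\xi)$.

Let $\Gamma$ be the supremum of $\nu_j(W')-\nu_j(\widetilde W)$ over all $\widetilde W\le W'$ and both $j$. Choose $\widetilde W$ attaining it within $\xi^2$, say for $j=1$. Extend $\widetilde W$ along side 1 inside $W'$ to get $W''$. Then
$$\nu_1''\le\nu_1'-\Gamma+\xi^2,\qquad D_2''\ge D_2',\qquad\nu_2''\ge\nu_2'-\Gamma ,$$
where the last inequality is the definition of $\Gamma$. By (2),
$$\nu''\le\nu'-\Gamma+\xi^2,\qquad D_1''=\nu_2''-\nu''\ge D_1'-\xi^2.$$
Therefore
$$-\xi^2\le\Theta(W'')-\Theta(W')\le\xi^2+\xi(\xi^2-\Gamma),$$
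so $\Gamma\le3\xi$. The lemma follows for small enough $\xi$. ■

**Lemma 10** *Let $W$ be nondegenerate and $(\mu,\zeta)$-stable. Then $\sigma\ge-\zeta$. If $a_2\le\delta_1$, or if we are in case (b), then also $\sigma\ge D_2-\zeta$.*

**Proof** The star $W'$ of Lemma 8(ii) has $\nu_2'\le-D_2$. Stability and (2) give $\sigma\ge-\zeta$.

Extend the star along side 2 inside $W$ to get $W''$. Then
$$\delta_1''=\delta_1>0,\qquad g_2''\le a_2,\qquad\nu_2''\le-D_2,\qquad D_1''\ge D_1 .$$
We claim that $\delta_2''=0$ under either hypothesis. If $\delta_2''>0$, Lemma 8(i) gives $a_2\ge g_2''\ge J''>\delta_1$, which contradicts the first hypothesis. In case (b), since $\delta_1''>0$, some vertex on side 1 of $K''$ differs from the centre of the star. Its degree in $K''$ is at most the codegree of $H$, which has dimension $0$.

It follows that $D_2''\le0$, and (2) gives
$$\nu_1''=\nu_2''-D_1''+D_2''\le-D_1-D_2 .$$
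Stability gives $\nu_1''\ge-D_1-\sigma-\zeta$. Comparing the two bounds proves the lemma. ■

### 3.3 Lowering the Price

We now lower the price in small steps and record the price at which each portion of the two degrees is lost.

**Proposition 11** *Let $a>\max_ja_j(W^0)$ and $c>i(W^0)$. There are $\mu_*\in(0,a]$ and finitely valued random variables $X,Y\ge\mu_*$ such that*
$$\mathbb EX=a\le\mathbb EY,\qquad\mathbb E[Y;Y>\mu_*]\le a,\qquad c\ge\mathbb E\frac1X+\mathbb E\frac1Y .\tag{3}$$
*Call $\mu\ge\mu_*$ good if $\mathbb E[Y;Y>\mu]+\Pr(X\le\mu)\ge a$. Every good $\mu\le a+2$ satisfies*
$$c\ \ge\ \mathbb E\frac1{X\vee\mu}+\mathbb E\frac1{Y\vee\mu}+\frac{\mathbb E[Y\vee\mu]-a}{\mu}.\tag{4}$$
*In case (b), every $\mu\in[\mu_*,a+2]$ satisfies (4).*

**Proof** Put $\theta=(a-\max_ja_j(W^0))/2$. Take a small $\tau>0$, and set $M=\lceil\tau^{-2}\rceil$, $\zeta=\tau^3$ and $\mu_s=s\tau$. We may assume $\tau<\theta$, $M\zeta\le\theta$ and $\mu_M>a+2$. Constants in $O(\tau)$ below do not depend on $\tau$.

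Let $W_{M+1}=W^0$. For $s=M,\dots,1$, obtain $W_s$ from $W_{s+1}$ by Lemma 9 at price $\mu_s$. Define random variables $X_1,X_2$ on $\{\mu_1,\dots,\mu_M\}$ by
$$\Pr(X_j\le\mu_s)=\delta_j(W_{s+1}).$$

*Step 1: the degrees.* For $s\ge2$, Lemma 9 says that
$$a_j(W_s)\le a_j(W_{s+1})-\mu_s\Pr(X_j=\mu_s)+\zeta .$$
Let $\mu\in[\tau,a+2]$, and choose $s$ with $\mu_{s-1}\le\mu<\mu_s$. Then $\delta_j(W_s)=\Pr(X_j\le\mu)$. Summing the last display gives
$$a_j(W_s)\le a-\theta-\mathbb E[X_j;X_j>\mu],\qquad D_j^\mu(W_s)\ge\mathbb E[X_j\vee\mu]-a+\theta .\tag{5}$$

The function $\mathbb E[X_j\vee\mu]-a$ is continuous and nondecreasing in $\mu$. It is nonnegative at $\mu=a$. It is at most $\mu-\theta$, because $D_j^\mu\le\mu$. Let $\mu_*$ be the least price at which it is nonnegative for both $j$. Then $\theta\le\mu_*\le a$. After exchanging the sides if necessary, $\mathbb E[X_1\vee\mu_*]=a$.

Put $X=X_1\vee\mu_*$ and $Y=X_2\vee\mu_*$. The first claim in (3) is immediate, and the second follows from (5) and $a_2\ge0$. For $\mu\ge\mu_*$, (5) shows that $W_s$ is nondegenerate. Hence so is every $W_k$ with $k\ge s$.

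*Step 2: the quantity $\sigma$.* Let $S_k=i(W_k)-J(W_k)/\mu_k=\sigma^{\mu_k}(W_k)/\mu_k$. By (2), $\sigma=\mu h_1-g_1-D_1$. Since $h_1(W_M)\le1+i(W^0)$ and $D_1^{\mu_M}(W_M)\ge\mu_M-a$, we have
$$S_M\le i(W^0)+O(\tau).$$

Let $s\le k<M$, and evaluate both $W_k$ and $W_{k+1}$ at price $\mu_{k+1}$. Stability of $W_{k+1}$ and Lemma 9 give
$$\nu_1(W_k)\ge\nu_1(W_{k+1})-\zeta,\qquad D_1(W_k)\ge D_1(W_{k+1})-\tau\Pr(X_1=\mu_k)-\zeta .$$
Using $\sigma=-\nu_1-D_1$, we obtain
$$S_k\le S_{k+1}-J(W_k)\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)+\frac{\tau\Pr(X_1=\mu_k)+2\zeta}{\mu_{k+1}} .$$

Now let $\mu\ge\mu_*$. The last terms sum over $k$ to $O(\tau)$. Lemma 8(i) gives $J(W_k)\ge\Pr(X_1<\mu_k)+\Pr(X_2<\mu_k)$. Moreover,
$$\sum_{k=s}^{M-1}\Pr(X_j<\mu_k)\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)\ge\mathbb E\frac1{(X_j\vee\mu)+\tau}-\frac1{\mu_M}.$$
Therefore
$$S_s\le i(W^0)-\mathbb E\frac1{X\vee\mu}-\mathbb E\frac1{Y\vee\mu}+O(\tau).\tag{6}$$

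*Step 3: conclusion.* Lemma 10 gives $S_s\ge-O(\tau)$. For small $\tau$, (6) at $\mu=\mu_*$ then proves the last claim in (3).

If $\mu$ is good, (5) gives $a_2(W_s)\le\Pr(X\le\mu)=\delta_1(W_s)$. So for good $\mu$, and for all $\mu\in[\mu_*,a+2]$ in case (b), Lemma 10 gives
$$S_s\ge\delta_2(W_s)-\frac{a_2(W_s)}{\mu_s}-O(\tau)\ge\frac{D_2^\mu(W_s)}{\mu}-O(\tau).$$
Combined with (5) and (6), this is (4) for small $\tau$. ■

**Lemma 12** *The conclusions of Proposition 11 imply $a+c\ge11/4$. In case (b) they imply $a+c\ge2\sqrt2$.*

**Proof** The first claim is proved in Appendix A. In case (b), put $u=\mathbb EY-a\ge0$. Apply (4) at $\mu_*\le a$ and use Jensen's inequality to get
$$c\ge\frac1a+\frac1{a+u}+\frac ua .$$
If $a\ge1$, the last two terms sum to at least $1/a$, so $a+c\ge a+2/a\ge2\sqrt2$. If $a<1$, they sum to at least $2/\sqrt a-1\ge1$, so $a+c\ge3$. ■

**Proof** (of Theorem 6) Let $a$ decrease to $\max_ja_j(W^0)$ and $c$ decrease to $i(W^0)$. Lemma 12 and (1) give $1/\beta\ge23/4$, and $1/\beta\ge3+2\sqrt2$ in case (b). This contradicts the choice of $\beta$. ■

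## 4. Planted Subgraphs in Random Graphs

We use the planted form of the Dense versus Random hypothesis (Bhaskara et al., 2010; compare Chlamtáč et al., 2012, Hypothesis 2.3). Fix $0<\alpha'<\alpha<1$ and $0<\kappa<1/2$, and let $k=\lfloor n^\kappa\rfloor$. Consider two distributions:

- the random graph $G(n,n^{\alpha-1})$;
- the same graph with the edges of a $G(k,k^{\alpha'-1})$ added on $k$ random vertices.

The *planted dense subgraph hypothesis* states that no randomized polynomial time algorithm tells them apart with high probability.

The reduction below is the two-graph construction of Charikar et al. (2018), with the parameters of Chlamtáč et al. (2012). We replace its clique by a random graph to keep codegrees small.

**Theorem 13** *Under the planted dense subgraph hypothesis, for every $\varepsilon>0$, DCS has no randomized polynomial time $n^{3-2\sqrt2-\varepsilon}$-approximation. This holds even for two graphs whose union has bounded codegree.*

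**Proof** We may assume that $\varepsilon$ is small. Take $\alpha=\kappa=\sqrt2-1$ and $\alpha'=\alpha-\varepsilon$. Let $G^{(1)}$ be the input graph, and let $G^{(2)}$ be an independent $G(k,k^{\alpha'-1})$ on $k$ new vertices. All the statements below hold with high probability.

In the planted case, the planted vertices together with the new vertices have value $\Omega(k^{\alpha'})=\Omega(n^{3-2\sqrt2-\kappa\varepsilon})$.

In the other case, $G^{(2)}$ has $O(k^{1+\alpha})=O(n^{1-\alpha})$ edges. So sets larger than $n^{1-\alpha}$ have value $O(1)$. A set of size $s\le n^{1-\alpha}$ spans at most $s$ edges of $G^{(1)}$ in expectation. By the Chernoff and union bounds, all such sets have value $O(\log n)$. An approximation within the stated ratio therefore separates the two cases.

Finally, fix the planted set. The number of common neighbours of any pair is then a sum of independent indicators. Its mean is $n^{-\Omega(1)}$ because $\alpha,\alpha'<1/2$. Hence all codegrees are bounded. ■

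## 5. Conclusion

Under the planted dense subgraph hypothesis, the approximation exponent of DCS with polynomially many graphs lies between $3-2\sqrt2$ and $4/23$. It equals $3-2\sqrt2$ when an optimal solution has codegree $n^{o(1)}$. On that class, polynomially many graphs have the same exponent as two.

The codegree assumption is used only in Lemma 10, to show that the neighbourhood of a vertex expands without loss. Whether the exponent $3-2\sqrt2$ holds without it remains open.

## Appendix A. The Bound $a+c\ge11/4$

Put $p=1/\mu_*$, so that $p\ge1/a$. For $0<q\le p$ we have $1/Y\ge q-\frac{q^2}4Y\,\mathbf 1_{Y>\mu_*}$. Hence (3) gives
$$a+c\ge a+\frac1a+q-\frac{aq^2}4 .$$
The choice $q=1/a$ settles the case $a\ge7/4$. If $p\ge8/7$, the choice $q=8/7$ gives $a+c\ge(8+2\sqrt{33})/7>11/4$. We may therefore assume $4/7<p<8/7$.

Let $\phi\ge0$ be nonincreasing on $[\mu_*,\infty)$ and zero at every good price. We claim that
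$$\mathbb E\phi(X)+\mathbb E\big[(\phi(\mu_*)-\phi(Y))Y\big]\le\phi(\mu_*)\,a .\tag{7}$$
Fix $0\le s<\phi(\mu_*)$. Among $\mu_*$ and the values of $X$ and $Y$, take the largest $\mu$ with $\phi(\mu)>s$. This price is not good, so $\Pr(\phi(X)>s)+\mathbb E[Y;\phi(Y)\le s]<a$. Integrating over $s$ gives (7).

In both cases below we write $z=1/X$, so $z\le p$.

### A.1 No Price Below $7/4$ Is Good

Take $\phi(\mu)=(1/\mu-p/2)^2$ for $\mu<7/4$, and $\phi(\mu)=0$ otherwise. Then $\phi(\mu_*)=p^2/4$ and $1/Y+(p^2/4-\phi(Y))Y\ge p$. By (3) and (7), $a+c\ge\mathbb E\Psi$, where
$$\Psi=p+\frac{1-p^2/4}{z}+z+\phi(1/z).$$

Suppose $z\le4/7$. In this range $\Psi$ decreases in $z$. At $z=4/7$ it increases in $p$, and it equals $11/4$ at $p=4/7$.

Suppose $z>4/7$. Then $z\le p\le2z$ and
$$\Psi=\frac1z+z+z^2+(1-z)\Big(p-\frac{p^2}{4z}\Big),\qquad\frac{3z}4\le p-\frac{p^2}{4z}\le z .$$
For $z>1$ this gives $\Psi\ge1/z+2z\ge3$. For $z\le1$, using $z^2/4\ge z/3-1/9$,
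$$\Psi\ge\frac1z+\frac{7z}4+\frac{z^2}4\ge2\sqrt{\frac{25}{12}}-\frac19>\frac{11}4 .$$

### A.2 Some Price Below $7/4$ Is Good

The expression defining good prices is a right-continuous step function, so there is a least good price $\mu_0$. Put
$$r=\frac1{\mu_0}\in\Big(\frac47,\frac87\Big),\qquad P=r+\frac13,\qquad w=\frac{(r-1/3)^2}4=\frac{P^2}4-\frac r3 .$$

We need two inequalities:
$$\Pr(X<\mu_0)+\mathbb E[Y;Y>\mu_0]\le a,\qquad\mathbb E\phi(X)\le\mathbb E[Y\phi(Y)],\tag{8}$$
where $\phi(\mu)=\frac2{3\mu}\big(\frac1\mu-r\big)_+$. The first is (7) for the indicator of $\mu<\mu_0$, or (3) if $\mu_0=\mu_*$. The second follows from (7) and $a\le\mathbb EY$.

Add $2/3$ of the last inequality in (3) to $1/3$ of (4) at $\mu_0$. Write $(1-r/3)a=(1-P^2/4)\,\mathbb EX+wa$ and apply (8). This bounds $a+c$ below by the expectation of a function of $X$ plus that of a function of $Y$.

The function of $Y$ equals $P$ for $Y\le\mu_0$. For $Y>\mu_0$ it equals $1/Y+P^2Y/4\ge P$. Hence $a+c\ge\mathbb E\Psi$, where
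$$\Psi=P+\frac{1-P^2/4}{z}+\begin{cases}z,&z\le r,\\[2pt] \dfrac{P^2}4+\dfrac23z(1+z-r),&z>r.\end{cases}$$
At $z=r$ the first branch equals
$$\frac{7r}4+\frac16+\frac{35}{36r}\ \ge\ \frac{1+\sqrt{245}}6\ >\ \frac{11}4 .\tag{9}$$

*First branch.* If $r\le4/5$, it decreases in $z$ on $(0,r]$, so (9) applies. If $r\ge4/5$, it is at least $P+\sqrt{4-P^2}$. This function is concave and exceeds $2.78$ at both ends of the range $17/15\le P\le31/21$.

*Second branch.* Fix $z<8/7$ and let $r$ vary over $[4/7,z]$. The expression is concave in $r$ if $z\le1$, and increasing in $r$ if $z>1$. So its minimum is at an endpoint. At $r=z$ it is the left side of (9) plus $w\ge0$. At $r=4/7$ we have $P=19/21$. Using $\frac23z^2\ge z-\frac38$,
$$\Psi\ge1.109+\frac{0.795}z+\frac{9z}7-\frac38\ge0.734+2\sqrt{1.022}>\frac{11}4 .$$

This proves the first claim of Lemma 12. ■
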